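# Which Objectives Can the Epistemic μ-Calculus Express?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under synchronous perfect recall, the epistemic μ-calculus can say that an agent has a strategy to maintain $p$, but not that she has one to reach $p$. We determine the exact boundary, on finitely branching arenas where every action is always available. For one agent who sees her own actions, winning is definable from her knowledge if and only if the objective is ω-regular and meets two conditions, one on its residuals and one topological. This is decidable in polynomial time from a deterministic parity automaton. In particular, an ω-regular liveness objective is definable exactly when it is observable. If the agent does not see her actions, only objectives of bounded horizon are definable. The same holds for winning *de dicto* after one step, even if the formula may use arbitrary relations between label histories.

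## 1 Introduction

With perfect information, every ω-regular objective has a μ-calculus formula stating that a player can enforce it [7]. The epistemic μ-calculus [13] adds knowledge operators, and is the natural candidate for this role under imperfect information.

It is known to fill the role only in part. Bulling and Jamroga [3] showed that a related fixpoint logic does not subsume ATL with imperfect information and memoryless strategies. For synchronous perfect recall, Bozianu, Dima and Enea [2] gave a formula for the objective $\mathbf Gp$. Dima, Maubert and Pinchinat [5] proved that the logic is equivalent to the jumping tree automata of [10], and deduced that a blind agent has no formula for $\mathbf Fp$. They later showed that observable winning conditions are expressible [6], in line with the fixpoint algorithms of [4].

These results leave the boundary undetermined. Observability is not necessary, as $\mathbf Gp$ shows. Also, the counterexample of [5] depends on a jump forgetting whether $p$ has occurred, so it says nothing about objectives such as $\mathbf{GF}p$, for which the past is irrelevant. We therefore ask: *for exactly which objectives is winning definable?* Similar questions have been answered for the property that all branches of a tree lie in a given language [8, 1]. To our knowledge this one has not been considered.

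We prove three results, for finitely branching arenas in which every action is always available.

First, for one agent who sees her actions, an objective is definable from her knowledge exactly when it is ω-regular, *forgetful* and *tame* (Theorem 3). Forgetfulness says that old hidden events matter only through whether they have already caused a loss. Tameness says that, for each observation sequence, the plays lost only in the limit form a closed set. Reachability fails the first condition. Hidden Büchi and co-Büchi objectives fail the second, which is a new obstruction. A formula for parity objectives with unobservable priorities was proposed in [2]; it follows that no such formula is correct on all finite arenas.

Second, if the agent does not see her actions, as in [5], only clopen objectives are definable. This extends to teams in which nobody sees all actions, and to a class of teams with unequal information (Theorem 11).

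Third, the separation in [5] evaluates the formula with the agent's own relation, and it disappears if a better informed observer is added. For strategies *de dicto* we obtain a separation that survives every change of relation profile (Theorem 13).

Our lower bounds build on the idea, from [5], of filling information sets with irrelevant branches and applying the pigeonhole principle. For the first result we can no longer assume that these branches have already won, and the modified part of the arena may be visited infinitely often. We also use Reif's subset construction [12], and summaries of parity games in the style of [11].

Section 2 fixes the setting. Section 3 states the characterisation, proves its positive half and derives corollaries. Section 4 proves the negative half, and Section 5 treats teams and other relation profiles.

## 2 Preliminaries

### 2.1 Objectives and arenas

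Fix finite nonempty sets $O$ of visible letters and $H$ of hidden letters. Let $C=O\times H$ be the set of *colours*. An *objective* is a set $W\subseteq C^\omega$. We write $u\approx u'$ if two words have the same projection on $O$, and $c[i,j]$ for $c_i\cdots c_j$. The *residual* of a finite word $u$ is $u^{-1}W=\{c\mid uc\in W\}$, and $u$ is *live* if its residual is nonempty. An objective is *observable* if it is closed under $\approx$. It is *clopen* if membership depends only on a prefix of fixed length.

Fix also a finite set $Act\supseteq\{0,1\}$ of actions and a finite set $S\ni0$ of *signals*. Signals are visible but irrelevant to the objective. The set of *labels* is $\Sigma=Act\times S\times C$. A label $(a,s,(o,h))$ has *observation* $(s,o)\in\Omega=S\times O$ and *visible part* $(a,s,o)$.

An *arena* is a graph with an initial vertex $v_0$ and edges labelled in $\Sigma$, parallel edges allowed. Each vertex has finitely many outgoing edges, and at least one for each action. A *strategy* is a map $f:\Omega^*\to Act$. Its *outcomes* are the paths from $v_0$ on which each action is the value of $f$ on the preceding observations. The agent *wins* if, for some strategy, the colours of every infinite outcome form a word of $W$.

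The *unfolding* of an arena is the tree of finite paths from $v_0$. A node carries the label of its last edge, and the root carries a special label. We write $x\sim x'$ if two nodes have the same sequence of visible parts. This is synchronous perfect recall with visible actions.

### 2.2 Epistemic μ-calculus and jumping automata

The epistemic μ-calculus has the syntax
$$\varphi::=X\mid p\mid\neg\varphi\mid\varphi\vee\varphi\mid\Diamond\varphi\mid K_i\varphi\mid\mu X.\varphi,$$
with bound variables occurring positively. Labels are coded by propositions. A *relation profile* is a finite family of binary relations on label words. The formula $K_i\varphi$ holds at a node if $\varphi$ holds at all nodes whose label words are related to its own by the $i$-th relation.

A *system* consists of labelled states, an initial state, child transitions, and a jump relation for each $i$. A tree with a relation profile is a system.

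A *jumping automaton* is an alternating parity automaton on systems. Each transition $\delta(q,\sigma)$ is a positive Boolean combination of pairs $[d,q']$. The direction $d$ asks for some child, every child ($\Box$), some $i$-jump, or every $i$-jump ($K_i$). In the acceptance game, Eve resolves disjunctions and existential directions, and Adam resolves the others. Eve wins an infinite play if its least recurring priority is even. We write $\langle m,q\rangle$ for the position at which the automaton arrives at the system state $m$ in state $q$. Acceptance is invariant under bisimulations that respect labels, children and jumps [7].

**Theorem 1** ([5]). *Sentences of the epistemic μ-calculus and jumping automata translate into each other. The translations preserve the accepted trees under every relation profile.*

We call $W$ *definable* if some sentence, evaluated with the single relation $\sim$, holds on the unfolding of an arena exactly when the agent wins.

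## 3 Characterisation of the definable objectives

**Definition 2.** Let $W$ be an objective.

- $W$ is *forgetful* if there is $k$ such that, whenever $u\approx u'$, $|w|\ge k$, and both $uw$ and $u'w$ are live, these two words have the same residual.
- A *late loss* is an infinite word outside $W$ all of whose prefixes are live. $W$ is *tame* if, for every $o\in O^\omega$, the late losses with projection $o$ form a closed subset of $C^\omega$.

Forgetfulness adapts a familiar property of shifts of finite type [9] to the presence of a visible component.

**Theorem 3.** *For every objective $W$, the following are equivalent.*

1. *$W$ is definable.*
2. *$W$ is ω-regular, and is definable over finite arenas with at most two outgoing edges per vertex and action.*
3. *$W$ is ω-regular, forgetful and tame.*

Here are some examples, with $p$ and $q$ hidden.

| Objective | Forgetful | Tame | Definable |
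|---|---|---|---|
| $\mathbf G(p\to\mathbf{XX}q)$ | yes | yes | yes |
| $\mathbf Fp\wedge\mathbf G(p\to\mathbf Xp)$ | yes | yes | yes |
| $\mathbf Fp$, $\ \mathbf G(p\to\mathbf Gq)$ | no | yes | no |
| $\mathbf{GF}p$, $\ \mathbf{FG}p$ | yes | no | no |

For (1)⇒(2), only regularity needs proof. Given $c\in C^\omega$, take the arena on $\mathbb N$ with edges from $n$ to $n+1$ labelled $(a,0,c_n)$, for all $a$. It is won exactly when $c\in W$, and $\sim$ is the identity on its unfolding. The unfolding is therefore bisimilar to a system with a root and $|Act|$ states per position of $c$. This system is MSO-interpretable in $c$, uniformly in $c$. As the μ-calculus translates into MSO, Büchi's theorem shows that $W$ is ω-regular.

We now prove (3)⇒(1). The implication (2)⇒(3) is proved in Section 4.

**Proposition 4.** *Every ω-regular, forgetful and tame objective is definable.*

*Proof.* Let $k$ witness forgetfulness. A *plan* is a map $\pi:\Omega^{\le k}\to Act$. A path with observations $\omega_0\cdots\omega_k$ *follows* $\pi$ if its action at each step $j$ is $\pi(\omega_0\cdots\omega_{j-1})$. Its *trace* is its word of signals and colours.

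We define a game of perfect information. Round $n$ starts from a $\sim$-class $I_n$, where $I_0$ contains only the root.

- Eve chooses a plan $\pi_n$. If $n>0$, it must satisfy $\pi_n(\xi)=\pi_{n-1}(\omega_{n-1}\xi)$ for $|\xi|<k$.
- She also chooses $R_n\subseteq(S\times C)^{k+1}$. It must contain the trace of every path of length $k+1$ that starts in $I_n$ and follows $\pi_n$.
- Adam chooses $\omega_n$ such that some node of $I_n$ has a child with action $\pi_n(\epsilon)$ and observation $\omega_n$. All such children form $I_{n+1}$.

Call $\tau\in(S\times C)^\omega$ *compatible* with the play if its observations are $\omega_0\omega_1\cdots$ and $\tau[n,n+k]\in R_n$ for all $n$. Eve wins if every compatible word has its colours in $W$. This is an MSO property of the sequence $(R_n,\omega_n)_n$, so a deterministic parity automaton $\mathcal B$ recognises it. In particular the game is determined.

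*If Eve wins, the agent wins.* Let $f(\omega_0\cdots\omega_{n-1})=\pi_n(\epsilon)$, as given by Eve's strategy, and define $f$ arbitrarily on illegal sequences. The observations of an outcome are legal moves of Adam. By the constraint on successive plans, its $k+1$ steps from time $n$ follow $\pi_n$. Its trace is thus compatible, and its colours are in $W$.

*If the agent wins with $f$, Eve wins.* She plays $\pi_n(\xi)=f(\omega_0\cdots\omega_{n-1}\xi)$ and the least allowed $R_n$. Let $c$ be the colour word of a compatible word. For every $n$ there is a finite outcome $\rho_n$ of $f$ with colours
$$u_n\,c[n,n+k],\qquad\text{where } u_n\approx c[0,n-1].$$
These words are live, since finite outcomes extend to infinite ones.

We show by induction that $c[0,n+k]$ is live. For $n=0$ it is the colour word of $\rho_0$. If it is live for $n$, then by forgetfulness it has the same residual as the live word $u_{n+1}c[n+1,n+k]$. The latter stays live after the letter $c_{n+k+1}$, so $c[0,n+k+1]$ is live.

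By forgetfulness again, $c[0,n+k]$ and $u_nc[n,n+k]$ have the same residual. Suppose $c\notin W$. Then every word $c^{(n)}=u_nc_nc_{n+1}\cdots$ is a late loss with the same projection as $c$. By König's lemma there is an infinite outcome $\rho$ each of whose prefixes is a prefix of infinitely many $\rho_n$. Its colour word is a limit of words $c^{(n)}$, hence a late loss by tameness. This contradicts the choice of $f$.

*The automaton.* For a set $P$ of plans and a state $b$ of $\mathcal B$, put
$$\Phi(P,b)=\bigvee_{\pi\in P}\ \bigvee_R\ [K,\mathit{check}_{\pi,R}]\wedge[K,\mathit{go}_{\pi,R,b}].$$
The initial transition is $\Phi(P,b)$ with $P$ the set of all plans and $b$ initial. The other states behave as follows.

- $\mathit{check}_{\pi,R}$ descends $k+1$ steps universally. It accepts if the path does not follow $\pi$ or has its trace in $R$, and rejects otherwise.
- $\mathit{go}_{\pi,R,b}$ has the transition $[\Box,\mathit{next}_{\pi,R,b}]$.
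- $\mathit{next}_{\pi,R,b}$ reads an action $a$ and an observation $\omega$. If $a\neq\pi(\epsilon)$ it accepts. Otherwise its transition is $\Phi(P',b')$, where $P'$ is the set of plans allowed after $\pi$ and $\omega$, and $b'$ is the successor of $b$ on $(R,\omega)$.

The state $\mathit{go}_{\pi,R,b}$ has the priority of $b$, and all other states have the largest priority of $\mathcal B$.

The winner of the game above wins the acceptance game by copying their strategy. For Eve, legal sets $R$ pass all checks. Adam refutes an illegal $R$ by a check. Otherwise he realises his observation by jumping to a node that has a suitable child. Theorem 1 gives the required sentence. ∎

Both conditions correspond to forbidden patterns, in the manner of [14]. Let $\mathcal D$ be a deterministic parity automaton for $W$ with all states reachable. A state is *live* if it accepts some word.

- A *fork* consists of two live states with different languages, reached by words $u\approx u'$, and a nonempty word $w$ that loops on both.
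- A *ladder* consists of a state $d$, a live state $d'$, and nonempty words $g\approx b\approx h$. Here $g$ is an accepting loop on $d$, $b$ leads from $d$ to $d'$, and $h$ is a rejecting loop on $d'$.

**Lemma 5.** *$W$ is forgetful if and only if $\mathcal D$ has no fork. It is tame if and only if $\mathcal D$ has no ladder.*

*Proof.* Given a fork, the words $uw^k$ and $u'w^k$ refute forgetfulness for each $k$. Conversely, let $\mathcal D$ have $n$ states and take a failure of forgetfulness for $k=n^2$. Along the common suffix, the two runs repeat a pair of states. These states are live and have different languages, because the last pair does. This is a fork.

Given a ladder, let $u$ lead to $d$. The late losses $ug^ibh^\omega$ have the same projection and converge to $ug^\omega\in W$. So $W$ is not tame.

Conversely, suppose the late losses over $o$ have a limit $c$ that is not a late loss. All prefixes of $c$ are live, so $c\in W$. For $i<j$, consider the set of triples (source, least priority, target) of runs on words that project to $o[i,j-1]$. By Ramsey's theorem there is an infinite set of positions, called cuts, such that this set is the same set $M$ for all pairs of cuts.

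The run on $c$ is in some state $d$ at infinitely many cuts. Two sufficiently late and distant ones show that $M$ contains an accepting loop on $d$. Choose a late loss over $o$ that agrees with $c$ up to one of these cuts. Its run is in some live state $d'$ at infinitely many later cuts. So $M$ also contains a run from $d$ to $d'$ and a rejecting loop on $d'$. Realising the three triples between the same two cuts gives a ladder. ∎

Theorem 3 has two direct consequences.

**Corollary 6.** *Definability is decidable in polynomial time from a deterministic parity automaton for the objective.*

*Proof.* Emptiness and equivalence of states are decidable in polynomial time. Forks are found by reachability in $\mathcal D^2$. Ladders are found, for each pair $d,d'$, by reachability in $\mathcal D^3$ while recording the least priorities of the two loops. ∎

A *liveness* objective is one for which every finite word is live. All nonempty prefix-independent objectives are of this kind.

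**Corollary 7.** *A liveness objective is definable if and only if it is ω-regular and observable.*

*Proof.* An observable objective is forgetful with $k=0$. It is tame because, over each $o$, either all words are late losses or none is.

Conversely, a forgetful liveness objective is invariant under changing finitely many hidden letters. So if some word over $o$ is losing, the losing words are dense among the words over $o$. They are all late losses, so by tameness every word over $o$ is losing. ∎

## 4 Inexpressivity

By Lemma 5, the following proposition completes the proof of Theorem 3.

**Proposition 8.** *If $\mathcal D$ has a fork or a ladder, then $W$ is not definable over finite arenas with at most two outgoing edges per vertex and action.*

All our lower bounds use one lemma. Consider systems $M(y,y')$, for $y,y'$ in a set $Y$, with the same states, labels, jumps and initial state. We call them an *$n$-family* if there are a set $E$ of at most $n$ states, a set $J$ of at most $n$ indices, and states $e_j(y)\notin E$ for $j\in J$ and $y\in Y$, such that:

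- **(F1)** The states reachable from the $e_j(y)$ by children and jumps without meeting $E$, and the transitions leaving these states, are the same in all the systems.
- **(F2)** $M(y,y')$ arises from $M(y,y)$ by redirecting some child transitions from a target $e_j(y)$ to the corresponding target $e_j(y')$.

**Lemma 9.** *For every jumping automaton $\mathcal A$ and every $n$ there is $N$ with the following property. In every $n$-family with $|Y|>N$, there are $y\ne y'$ such that $\mathcal A$ accepts both or neither of $M(y,y)$ and $M(y,y')$.*

The proof is in Appendix A.

We now describe the arenas. All signals are $0$. All nonzero actions have the same effect and are written $1$. We use three components.

- A *track* for a word is a chain coloured by that word, each step being available under every action.
- A *lasso* is a track ending in a cycle, for an ultimately periodic word.
- For $r\in\{0,1\}^\ell$, the *test* $t_r$ is the root of a tree of depth $\ell$ with one edge per action at each inner vertex. A branch ends in a vertex $\mathit{hit}$ if its actions spell $r$, and in a vertex $\mathit{miss}$ otherwise. These two vertices are shared by all tests.

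Fix $\ell\ge1$. We first build a frame, which depends on the pattern. In each case $m$ is chosen so that the word $X$ has length at least $2\ell+1$.

**Frame for a fork.** After exchanging $u$ and $u'$ if necessary, there are ultimately periodic words $\alpha,\beta$ such that for all $i$,
$$uw^i\alpha\in W,\qquad u'w^i\beta\in W,\qquad uw^i\beta\notin W.$$
Put $X=w^m$. From $v_0$, a track for $u$ leads to a vertex $z$ and a track for $u'$ leads to a vertex $z'$. A lasso for $\alpha$ starts at $\mathit{miss}$, and a lasso for $\beta$ starts at $\mathit{hit}$.

**Frame for a ladder.** There are a word $u$ and an ultimately periodic word $\gamma$ such that for all $i,j$,
$$ug^\omega\in W,\qquad ug^ibh^j\gamma\in W,\qquad ubh^\omega\notin W.$$
Put $X=h^m$. A track for $u$ leads from $v_0$ to a vertex $s$, and a track for $g^m$ leads from $s$ to itself. A track for $bh^{m-1}$ leaves $s$, and its last step leads both to $z$ and to $z'$. We set $\mathit{hit}=z$. A lasso for $\gamma$ starts at $\mathit{miss}$.

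The lassos do not depend on $\ell$. For $y,y'\in Y=\{0,1\}^\ell$, the arena $G(y,y')$ completes either frame as follows.

1. A complete binary tree of depth $\ell$ starts at $z$, with both branches available under every action. Its leaves are $z_r$, for $r\in Y$.
2. For $r\neq y$, a track leads from $z_r$ to $t_r$.
3. A track leads from $z_y$ to $t_{y'}$, and another from $z'$ to $t_y$.
4. Lengths and colours are chosen so that each *crossing*, from $z$ or $z'$ to $\mathit{hit}$ or $\mathit{miss}$, reads $X$.

This arena is finite, with at most two outgoing edges per vertex and action.

**Lemma 10.** *The agent wins $G(y,y')$ if and only if $y\ne y'$.*

*Proof.* Let $y\neq y'$. Crossings can only start at the times $|u|+j|X|$. The agent plays $y$ during the last ℓ steps of each such period. Every crossing from $z$ then misses, and every crossing from $z'$ hits. For a fork, the outcomes read $uX\alpha$ or $u'X\beta$. For a ladder, an outcome makes at most two crossings, so it reads $ug^\omega$ or some $ug^ibh^j\gamma$. All these words are in $W$.

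Let $y=y'$, so that each $z_r$ leads to $t_r$. Fix a strategy, and consider the actions it plays on the observations of the losing word $uX\beta$ or $ubh^\omega$. Some path has these actions and these colours. It goes directly to $z$, and in each crossing it chooses the leaf $z_r$ for which $r$ is the word of the last ℓ actions of that crossing. This path is a losing outcome. ∎

*Proof of Proposition 8.* The *tip* of a node is the pair formed by its label and its last vertex. Map each node $x$ to $(\sigma,v,T)$, where $(\sigma,v)$ is its tip and $T$ is the set of tips of its $\sim$-class. These triples form a system $M(y,y')$:

- The label of $(\sigma,v,T)$ is $\sigma$, and jumps link the triples with the same $T$.
- Each edge from $v$ to $v'$ labelled $\sigma'$ gives a child $(\sigma',v',T')$. Here $T'$ consists of the pairs (label, target) of the edges that leave a vertex occurring in $T$ and have the same visible part as $\sigma'$.

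The map is a bisimulation from the unfolding of $G(y,y')$ onto $M(y,y')$. We show that these systems form an $n$-family, with $n$ independent of ℓ.

In both frames, $z$ and $z'$ are reached by exactly the same visible histories. Hence the last inner vertices of the tracks in items 2 and 3 always occur together in a set $T$. Under any action, their edges together reach every test, since $z'$ supplies $t_y$. By induction, the set $T$ attached to a visible history does not depend on $(y,y')$. So the systems have the same states, labels and jumps.

Let $E$ consist of the states whose set $T$ involves $z$. Let $J$ consist of the pairs $(\sigma,T)$ such that $(\sigma,t_r,T)$ is a state for some $r$, and hence for every $r$. Put $e_{(\sigma,T)}(r)=(\sigma,t_r,T)$. Condition (F2) holds by item 3.

Outside the lassos and the initial tracks, each vertex is reached only at times with one fixed residue modulo $|X|$. So a set $T$ that involves $z$ involves only $z$, $z'$, $s$ and lasso vertices. A set $T$ occurring in $J$ involves all the $t_r$, with the same labels, and otherwise only lasso vertices and at most two fixed vertices of the frame. Thus $|E|$ and $|J|$ are bounded independently of ℓ.

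Call a vertex *early* if it lies in a crossing before the test, counting $z$ and $z'$. Only transitions at early vertices depend on $(y,y')$, and the sets $T$ occurring in $J$ involve no early vertex. Early vertices other than $z$ and $z'$ have only early predecessors. So, starting from some $e_j(r)$, no early vertex appears in $T$ until $E$ is met. This proves (F1).

Suppose a sentence defined $W$ on these arenas, and apply Lemma 9 to its automaton, with $2^\ell>N$. It gives the same answer on $G(y,y)$ and $G(y,y')$ for some $y\ne y'$. This contradicts Lemma 10. ∎

**Remark.** The proof is unchanged if each edge also carries a hidden bit naming the environment's choice, single edges being duplicated. It therefore applies to concurrent game structures in which the opponent has two actions. The bound of two edges is optimal: with one edge per action, winning just means that some path is in $W$.

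## 5 Teams and other relation profiles

### 5.1 Hidden actions and unequal information

Consider a finite team of agents $1,2,\dots$, possibly reduced to agent 1. Now $Act$ is the product of their action sets, each containing $0$ and $1$. At each step, agent $i$ sees the actions of a set $A_i$ of agents, a fixed function of the colour, and possibly the signal. Her strategy depends on the sequence of what she has seen, and $\sim_i$ is equality of this sequence. The team wins if some tuple of strategies has all its infinite outcomes in $W$.

**Theorem 11.** *Assume one of the following.*

- **(a)** *No agent sees the actions of all agents.*
- **(b)** *$S=\{0,1\}$, agent 1 does not see the signal, agent 2 does, and every agent who sees the signal sees the actions of agent 2.*

*Then winning for the team is definable with the relations $\sim_i$ if and only if $W$ is clopen. For ω-regular $W$, this also holds over finite arenas.*

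Case (a), for one blind agent and $W=\mathbf Fp$, gives the inexpressibility theorem of [5]. It also shows that even observable objectives are in general undefinable when the relation hides the agent's actions. Case (b) includes teams with public actions and a private signal.

*Proof.* If $W$ is clopen, winning depends only on the set of label words of some fixed length, so a modal formula defines it.

Otherwise there are words $w$ of every length with $w\alpha\in W$ and $w\beta\notin W$ for some $\alpha,\beta$. Our arenas $G(y,y')$ have a preamble followed by ℓ further steps, and every path reads $w$ before it reaches $\mathit{hit}$ or $\mathit{miss}$. A track for $\alpha$ starts at $\mathit{hit}$, and one for $\beta$ at $\mathit{miss}$. These can be lassos if $W$ is ω-regular. The test $t_r$ now hits when agent 1 plays $r$ and the others play only $0$. Signals are $0$ unless specified.

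*Case (a).* The preamble has two steps. The joint action $(0,\dots,0)$ leads to a vertex with two edges per action, one to $t_y$ and one to $t_{y'}$. Every other joint action leads to a vertex with edges to all tests, under every action.

If $y=y'$, the team wins by playing $0$ throughout, except that agent 1 plays $y$ in the test. If $y\ne y'$, any strategies enter two different tests along paths with equal labels, and one of these tests is missed.

*Case (b).* The preamble is a tree of depth $\ell+2$. Under any actions, the environment may emit any signal word $s\,r\,0$ with $s\in\{0,1\}$ and $r\in\{0,1\}^\ell$. Let $D$ be the set of agents who play a nonzero action in the preamble. Define
$$\rho=\begin{cases}s&\text{if }2\in D,\\ r&\text{if }2\notin D,\ s=1,\\ y&\text{if }2\notin D,\ s=0,\ r=0^\ell,\\ y'&\text{if }2\notin D,\ s=0,\ r\ne0^\ell.\end{cases}$$
If $D=\emptyset$, the preamble ends at $t_\rho$. If $2\in D$ and $\rho=1$, it ends at the start of a fixed track to $\mathit{hit}$. Otherwise it ends at the start of a fixed track to $\mathit{miss}$.

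If $y=y'$, the team wins as follows. Agent 2 plays $1$ at the second step if $s=1$, agent 1 plays $y$ after the preamble, and all other actions are $0$.

Let $y\ne y'$. When $s=0$, a winning team must play only $0$, apart from agent 1 during the test. Agent 1 then cannot distinguish the outcomes entering $t_y$ and $t_{y'}$, and she misses one of them.

In both cases the team wins exactly when $y=y'$. Lemma 9 and the next lemma, proved in Appendix B, finish the proof. ∎

**Lemma 12.** *In both cases, the unfoldings of the arenas $G(y,y')$ are bisimilar to the systems of an $n$-family, with $n$ independent of ℓ.*

### 5.2 Arbitrary relation profiles

So far the formula has used only the players' own relations, and this restriction matters. Take one blind agent, with $p$ the only proposition besides actions. Add an observer $b$ who sees whole labels, and let $p_a$ say that the last action was $a$. Each action sequence determines at most one $b$-class of nodes whose histories avoid $p$. Hence
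$$\mu X.\ p\vee\bigvee_{a\in Act}K_b\,\Box(p_a\to X)$$
holds at the root exactly when some finite action sequence forces $p$. By König's lemma it defines winning for $\mathbf Fp$.

No such repair exists for strategies *de dicto*, where the strategy may depend on the actual starting node. Return to the single agent of Section 2. Say that she *wins de dicto after one step* if, for every edge of colour $c$ from $v_0$ to a vertex $v$, she wins the objective $c^{-1}W$ from $v$.

**Theorem 13.** *Winning de dicto after one step is defined by some sentence under some relation profile if and only if $W$ is clopen. For ω-regular $W$, this also holds over finite arenas.*

*Proof.* For clopen $W$ a modal formula suffices. Otherwise take $w,\alpha,\beta$ as above, with $|w|=\ell+2$.

In $G(y,y')$, the vertex $v_0$ has edges to vertices $z_r$, for $r\in\{0,1\}^\ell$, and to one more vertex $z_*$. Each $z_r$ has an edge to $t_r$, and $z_*$ has one edge to $t_y$ and one to $t_{y'}$. All these edges exist under every action. Paths read $w$, followed by $\alpha$ after a hit and by $\beta$ after a miss. The property holds exactly when $y=y'$.

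Fix any relation profile. Map each node to the pair formed by its label word and its last vertex, and relate two pairs when their words are related. This map is a bisimulation onto a system $M(y,y')$.

The states and jumps do not depend on $(y,y')$, since every test is reached through some $z_r$. Let $E$ consist of the $|Act|$ states with vertex $z_*$. Let $e_j(r)=(j,t_r)$, where $j$ ranges over the $|Act|^2$ label words of length two that occur. Only child transitions leaving $E$ vary, so (F1) and (F2) hold. Lemma 9 concludes. ∎

The first action is irrelevant in these arenas. So the ATL formula $\langle\!\langle a\rangle\!\rangle\mathbf X\langle\!\langle a\rangle\!\rangle\mathbf Fp$, read *de dicto*, has no equivalent in the epistemic μ-calculus under any relation profile, computable or not.

## 6 Conclusions

For one agent with synchronous perfect recall who sees her actions, there are exactly two obstructions to defining an ω-regular objective from her knowledge. A fork means that a jump loses relevant information about the past. A ladder means that the logic cannot tell one play that postpones its goal forever from infinitely many plays that each postpone it briefly.

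We have not classified the teams outside Theorem 11, nor the asynchronous semantics. The example of Section 5.2 raises a further question: which objectives become definable when the formula may consult additional observers with perfect recall?

## A Proof of Lemma 9

Call a position $\langle m,q\rangle$ with $m\in E$ an *exit*. Let $U$ be a set of pairs (exit, priority). Eve *secures* $U$ from a position if she has a strategy under which every play satisfies one of the following:

- it meets no exit and is won by her;
- its first exit, paired with the least priority seen up to that point, belongs to $U$.

The *type* of $y\in Y$ is the set of triples $(j,q,U)$ such that Eve secures $U$ from $\langle e_j(y),q\rangle$. By (F1), it is the same in all systems of the family. The number of types is bounded by some $N$ that depends only on $\mathcal A$ and $n$. If $|Y|>N$, choose $y\ne y'$ of the same type.

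Suppose Eve has a winning strategy $f$ on one of $M(y,y)$ and $M(y,y')$. She plays on the other system while maintaining a shadow play on the first that follows $f$. The two plays start at the same position. By (F2), moves can be copied between them until a redirected transition is taken. The shadow play is then at $\langle e_j(y_1),q\rangle$ and the real play at $\langle e_j(y_2),q\rangle$, where $\{y_1,y_2\}=\{y,y'\}$.

Let $U$ consist of the pairs (first exit, least priority until that exit) of the continuations of the shadow play that follow $f$. Since $f$ is winning and the parity condition ignores finite prefixes, Eve secures $U$ from the shadow position. By equality of types she secures it from the real position, and she now plays to do so.

If no exit is met, she wins. Otherwise the real play reaches an exit with a pair in $U$. She extends the shadow play by a continuation that follows $f$ and has the same pair, and resumes copying.

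If she always returns to copying, there are two cases. Both plays may end at the same position, which is then winning for her. Otherwise they split into infinitely many corresponding finite segments with equal least priorities. Their least recurring priorities are then equal, and she wins the real play because she wins the shadow play. ∎

## B Proof of Lemma 12

Let $d$ be the length of the preamble. Jumps preserve depth. We keep the nodes of depth less than $d$ with their jumps, which do not depend on $(y,y')$. Each other node is replaced by a *summary*, and child transitions are inherited. Below, $\sigma$ is the $d$-th label of the node and $\lambda$ is the rest of its path.

In both cases the summary determines the label and the last vertex. So the bisimulation conditions for labels and children hold, and it remains to check jumps.

*Case (a).* The summary is $(r,\sigma,\lambda)$, where $t_r$ is the test entered. Agent $i$ relates two summaries if she sees the same along their words $\sigma\lambda$. Related nodes have related summaries.

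Conversely, let the summary of $x$ be related to $(r',\sigma',\lambda')$. Choose an agent outside $A_i$ and set that agent's first action in $x$ to $1$. Continue with $\sigma'$ to $t_{r'}$, and then along $\lambda'$. The resulting node is $\sim_i$-related to $x$ and has the required summary.

Every test is entered whatever $(y,y')$ is, so the set of summaries is fixed. Put $e_\sigma(r)=(r,\sigma,\epsilon)$.

*Case (b).* The summary is $(D,\rho,\sigma,\lambda)$. Agent $i$ relates two summaries if:

- they agree on $D\cap A_i$;
- she sees the same along their words $\sigma\lambda$;
- they agree on $\rho$, in case she sees the signal.

Related nodes have related summaries. For the last clause, an agent who sees the signal also sees whether $2\in D$, and these data determine $\rho$.

Conversely, let the summaries of $x$ and $x'$ be related. Build a preamble in which the agents of $A_i$ act as in $x$ and the others act as in $x'$. Take the signals from $x$ if agent $i$ sees them, and from $x'$ otherwise. This preamble has the same $D$ and $\sigma$ as $x'$. If the signals come from $x'$, it therefore has the same $\rho$ as $x'$. If they come from $x$, then $2\in A_i$, so it has the same $\rho$ as $x$, and this equals that of $x'$. Continuing along the rest of $x'$ gives a node that is $\sim_i$-related to $x$ and has the summary of $x'$.

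When $2\notin D$, the signal words with $s=1$ supply every $\rho\in\{0,1\}^\ell$. So the set of summaries is again fixed. Put $e_{(D,\sigma)}(r)=(D,r,\sigma,\epsilon)$, for the pairs $(D,\sigma)$ that occur with $2\notin D$.

In both cases take $E=\emptyset$. Only summaries are reachable from summaries, and their transitions do not depend on $(y,y')$. This gives (F1). Passing from $G(y,y)$ to $G(y,y')$ only redirects transitions leaving depth $d-1$, from some $e_j(y)$ to $e_j(y')$. This gives (F2). The number of indices depends only on $\Sigma$ and the number of agents. ∎
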